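# Power-law relaxation of ion channels under time-varying voltage – exact asymptotics

Claude

*Autonomous unpublished manuscript*

In the two-state channel model of Soudry and Meir, a channel inactivates at rate $\gamma$ and, after being inactivated for a time $T$, recovers at rate $c/(T+t_0)$. The availability is known to relax as a power law when $c$ and $\gamma$ are constant. Here we allow both to be measurable functions of time, bounded above and away from zero. For every such input we determine the availability up to constant factors, in terms of the unique positive profile that solves the dynamic equation on the whole time axis. If $c$ has a time average, we obtain the exact asymptotic constant and the limiting distribution of recovery timescales. No assumption on the speed, periodicity or mixing of the input is needed. If the averages of $c$ over long windows stay below a constant smaller than one, we obtain an explicit decay law, even when no time average exists. If these window averages converge to a number larger than one, we obtain the leading correction to the driven steady state.

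Keywords: ion channels, slow inactivation, time-varying input, strong renewal theorem, arcsine law, random environment

## INTRODUCTION

Sodium channels recover from slow inactivation on a timescale that grows with the duration of the preceding depolarization (Toib et al., 1998). Soudry and Meir (2010), referred to below as SM, explained this with a model in which the residence time in the inactivated state has a power-law tail of exponent $c$. Their central result concerns a clamped voltage and a non-integer $c$. The probability of being available approaches its limit as $t^{-|1-c|}$, with an explicit coefficient, and for $c<1$ the recovery timescale grows linearly in $t$.

Outside a clamp the voltage fluctuates. SM derived a dynamic equation for general input, and gave approximations for very slow and for rapidly oscillating voltage. The general equation is not of convolution type, so Laplace transforms and classical renewal theorems do not apply to it. Moreover, the channel has no largest timescale, so an irregular input need not be either fast or slow in comparison with the channel.

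In this work we extend the relaxation law to time-varying parameters that are bounded above and away from zero. Our main result, Theorem 1, gives one asymptotic formula for every such input in which $c$ has a time average, whether that average is below, at or above the critical value one. In particular it holds for almost every realization of a stationary ergodic input. Theorem 2 gives the distribution of recovery timescales under the same assumption, together with a converse. Theorems 3 and 4 give more explicit laws, with polynomial error terms, under conditions on window averages of $c$.

Section 'The Model' fixes the notation, and Section 'Response of the Channel to Time-Varying Input' states the theorems. Section 'Consequences for Stimulation Experiments' applies them to periodic, noisy and spiking stimuli, and Section 'Relation to Previous Work' compares them with the literature. Their limitations are collected in Section 'Discussion'. All proofs are in Section 'Methods'.

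## RESULTS

### THE MODEL

#### Model description

We measure time in units of $t_0$, so our $\gamma$ is $\gamma t_0$ in SM. An *input* is a pair of measurable functions $c,\gamma:\mathbb R\to[1/\Lambda,\Lambda]$, for some $\Lambda\ge1$.

We write $Y_t=0$ if the channel is available, and $Y_t=1+T$ if it has been inactivated for a time $T$. Thus $Y$ jumps from 0 to 1 at rate $\gamma(t)$. While positive, it grows at unit speed and returns to 0 at rate $c(t)/Y_t$. This is the general-input model adopted by SM (their Eqs 43–46). The recovery timescale of an inactivated channel is $\tau=Y_t/c(t)$.

For an inactivation at time $u$, the survival probability and the recovery density are

$$S(t|u)=\exp\left(-\int_u^t\frac{c(z)\,dz}{1+z-u}\right),\qquad \psi(t|u)=\frac{c(t)S(t|u)}{1+t-u}.\tag{1}$$

Let $p(t|v)$ be the probability that a channel available at time $v$ is available at time $t$, and put $p(t)=p(t|0)$. For almost every $t>v$,

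$$\frac{\partial}{\partial t}p(t|v)=-\gamma(t)p(t|v)+\int_v^t\gamma(u)p(u|v)\psi(t|u)\,du.\tag{2}$$

A *profile* is a positive, locally absolutely continuous function $w$ on $\mathbb R$ that satisfies Eq. 2 almost everywhere, with $w$ in place of $p(\cdot|v)$ and with lower limit $-\infty$. For constant input, $w\equiv1$ is a profile.

#### Averages of the input

The input *has average* $\bar c$ if $t^{-1}\int_0^tc\to\bar c$ as $t\to\pm\infty$. If a stimulus is specified only for $t\ge0$, the limit at $+\infty$ suffices, since we may set $c=\bar c$ and $\gamma=1$ at negative times.

For the refined results we use the upper *window average*

$$c^+=\sup_{0<\beta<1}\ \limsup_{n\to\infty}\ \sup\left\{\frac1{|I|}\int_Ic\ :\ I\subset[-n,n]\text{ an interval},\ |I|\ge n^\beta\right\}.$$

The lower window average $c^-$ is defined in the same way, with inf and liminf throughout. Both are unchanged by a time shift.

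### RESPONSE OF THE CHANNEL TO TIME-VARYING INPUT

#### Relaxation under a general input

Given a profile $w$, define

$$M(t|s)=w(t)+\int_s^t\gamma(u)w(u)S(t|u)\,du,\qquad M(t)=M(t|0).\tag{3}$$

**Theorem 1.**

*(a) Every input has a profile $w$, unique up to a constant factor. For $t\ge1$, the ratio $p(t)M(t)/w(t)$ lies between two positive constants that depend only on $\Lambda$.*

*(b) If the input has average $\bar c$, and $\alpha=\min(\bar c,1)$, then*

$$p(t)\sim\frac{1}{\Gamma(\alpha)\Gamma(2-\alpha)}\,\frac{w(t)}{M(t)}\qquad(t\to\infty).\tag{4}$$

No exceptional set of times is removed in Eq. 4. The profile describes the local response to the input and has a fading memory. Its shape on $[t-L,t]$, for $L\ge1$, is determined by the input on $[t-\ell,t]$, $\ell\ge2L$, up to a relative error $O((L/\ell)^\eta)$ with $\eta=\eta(\Lambda)>0$ (Eq. 16).

For constant input, Eq. 4 gives $\sin(\pi c)t^{c-1}/(\pi\gamma)$ when $c<1$, and the limit $p_\infty=(c-1)/(\gamma+c-1)$ when $c>1$, as in SM. When $c=1$ it gives $1/(\gamma\log t)$.

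#### The distribution of recovery timescales

Let $Z_1=0$, and for $0<\alpha<1$ let $Z_\alpha$ have the generalized arcsine density

$$\frac{\sin\pi\alpha}{\pi}\,x^{-\alpha}(1-x)^{\alpha-1},\qquad0<x<1.\tag{5}$$

**Theorem 2.** *Let $Y_0=0$. If the input has average $\bar c$, then $Y_t/t$ converges to $Z_{\min(\bar c,1)}$ in distribution and in all moments. Conversely, if for some input $Y_t/t$ converges in distribution to a variable $Z$ with no atom at zero, then $t^{-1}\int_0^tc\to1-\mathbb EZ<1$ as $t\to+\infty$.*

Thus the existence of a time average below one is both necessary and sufficient for the law in Eq. 5. The value of $c(t)$ may exceed one on arbitrarily long intervals.

#### An explicit law for the decay to complete inactivation

**Theorem 3.** *Suppose that $c^+<1$. The input need not have an average. There is $\delta>0$ such that*

$$p(t)=\frac{a(t)}{t}\exp\left(\int_0^t\frac{c(s)\,ds}{1+t-s}\right)\left(1+O(t^{-\delta})\right)\qquad(t\to\infty).\tag{6}$$

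*The positive amplitude $a(t)$ is given by the absolutely convergent expressions*

$$\begin{aligned}a(t)&=r_1(t)\exp\left(\int_{-\infty}^t\left[\frac{1-c(s)}{1+t-s}-\frac{\gamma(s)}{2+t-s}\right]r_{1+t-s}(s)\,ds\right),\\ \frac1{r_L(s)}&=1+\int_{-\infty}^s\gamma(u)\frac{w(u)}{w(s)}\,\frac{L\,S(s|u)}{L+1+s-u}\,du.\end{aligned}\tag{7}$$

*If $c\le\theta<1$ everywhere, then $a$ lies between positive constants that depend only on $\Lambda$ and $\theta$.*

The factor $t^{c}$ of the clamped case is therefore replaced by the exponential of a linear filter of the input. The kernel of this filter is $1/(1+t-s)$, which gives asymptotically equal weight to each decade of the past.

#### Relaxation to a driven steady state

Let $p_*(t)=\lim_{v\to-\infty}p(t|v)$, which exists by monotonicity.

**Theorem 4.** *Suppose that $c^-=c^+=\bar c>1$. Then $p_*>0$, and for every $\delta<\min(1,\bar c-1)$, as $t\to\infty$,*

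$$p(t)-p_*(t)=p_*(t)R(t)\left(1+O(t^{-\delta})\right),\qquad R(t)=\int_{-\infty}^0\gamma(u)p_*(u)S(t|u)\,du.\tag{8}$$

*Moreover $p_*(t)=t^{o(1)}$ and $R(t)=t^{1-\bar c+o(1)}$.*

For constant input, $R(t)=(1-p_\infty)(1+t)^{1-c}$. Theorems 1 and 4 together therefore contain the full relaxation law of SM (their Eq. 4).

### CONSEQUENCES FOR STIMULATION EXPERIMENTS

#### Periodic and noisy stimuli

Call a random input *regular* if $(c,\gamma)$ is a measurable stationary ergodic process and, with $\bar c=\mathbb Ec(0)$,

$$\mathbb E\left|\int_0^\ell(c-\bar c)\right|^k=O(\ell^{k/2})\quad\text{as }\ell\to\infty,\text{ for every }k\ge1.$$

Examples are a voltage that follows a stationary irreducible finite Markov chain, and a Poisson train of spikes of fixed width. Below, $\langle\cdot\rangle$ denotes the mean over a period or over the input ensemble, and

$$K(u)=\exp\left(-\int_0^\infty\frac{c(u+x)-\bar c}{1+x}\,dx\right),\tag{9}$$

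where the integral is improper.

**Corollary.** *For a periodic input, of any period, $w$ and $p_*$ are periodic, and*

$$\begin{aligned}p(t)&\sim\frac{\sin\pi\bar c}{\pi}\,\frac{w(t)}{\langle\gamma wK\rangle}\,t^{\bar c-1}&&\text{if }\bar c<1,\\ p(t)&\sim\frac{w(t)}{\langle\gamma wK\rangle\log t}&&\text{if }\bar c=1,\\ p(t)-p_*(t)&\sim\frac{\langle\gamma p_*K\rangle}{\bar c-1}\,p_*(t)\,t^{1-\bar c}&&\text{if }\bar c>1.\end{aligned}\tag{10}$$

*For a regular random input the first and third lines hold almost surely, with finite means. In the first line $w$ can be, and is, normalized to be a stationary process.*

SM replace $c$ by its time average when the input oscillates rapidly. The Corollary shows that this gives the correct exponent at any frequency, and it also supplies the amplitude.

#### Response to a spiking stimulus

Suppose that $c$ equals $c_H<1$ during spikes and $c_L>1$ between them, and that the spikes occupy an asymptotic fraction $q$ of the time, in any pattern. By Theorem 2, the mean recovery timescale after a stimulus of duration $t$ grows linearly in $t$ if and only if

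$$q>\frac{c_L-1}{c_L-c_H}.$$

For the values $c_H=0.2$ and $c_L=5$ in Figure 5 of SM, the threshold is $5/6$. Above it, the mean timescale is asymptotic to $(1-\bar c)t/c_L$, and its coefficient of variation tends to $\sqrt{\bar c/(2(1-\bar c))}$.

The formula for $p_\infty$ also has a counterpart for every input with an average:

$$\lim_{t\to\infty}\frac1t\int_0^t\big(\gamma(s)+c(s)-1\big)\,p(s)\,ds=\max(\bar c-1,0).\tag{11}$$

### RELATION TO PREVIOUS WORK

For constant input, the statements above belong to classical renewal theory. Equation 5 is the Dynkin–Lamperti law (Feller, 1971, Section XIV.3). Equation 4 has the form of the strong renewal theorem with infinite mean (Garsia and Lamperti, 1962; Erickson, 1970), for which Caravenna and Doney (2019) found necessary and sufficient conditions. Berry et al. (2016) obtained rates of convergence to Eq. 5 for time-independent hazards, including the one used here. Chevyrev and Korepanov (2025) obtained rates of memory loss for homogeneous null recurrent chains. These works allow more general residence-time distributions than ours, but the distribution does not change with time.

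Operator renewal theory gives analogs of Eq. 8 (Sarig, 2002; Gouëzel, 2004) and of Eq. 4 (Melbourne and Terhesiu, 2012) for autonomous systems that satisfy spectral hypotheses. A periodic input can be made autonomous by adding its phase to the state, and renewal processes in periodic environments were studied by Cormier (2024). The periodic part of the Corollary is thus the part closest to existing theory. An input that merely has an average offers no such spectral structure.

For general time dependence, Korepanov and Leppänen (2021, 2024) proved polynomial upper bounds on memory loss in intermittent dynamical systems. Weak modulation of power-law renewal processes has been treated in linear response (Barbi et al., 2005). We know of no earlier exact asymptotics for the present model under non-periodic modulation of arbitrary strength.

Our proofs borrow several ideas:

- Lemma 2 applies Doeblin's argument to a conditioned process, following Champagnat and Villemonais (2016) and Bansaye et al. (2020). We verify the required bound on geometrically growing windows, uniformly in the input.
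- The monotonicity we use is familiar for decreasing failure rates (Brown, 1980).
- The Poisson construction and the second-moment calculation in Lemma 4 come from random covering (Mandelbrot, 1972; Shepp, 1972). The selection of good times there is the rising sun lemma of Riesz, used as Pliss's lemma is used in dynamics.
- The main term of Lemma 3 is the Markov–Krein exponential formula for a Stieltjes transform (Kerov, 1993). We show that the channel obeys this formula up to an explicit correction.

## DISCUSSION

We have shown that the relaxation law of the clamped channel persists under time-varying input, and that the time average of $c$, when it exists, decides whether recovery timescales grow linearly. **Table 1** summarizes the assumptions and conclusions.

**Table 1 | Behavior for different classes of input, all bounded above and away from zero.**

| Assumption | Conclusion |
|---|---|
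| None | $p$ is comparable to $w/M$. |
| $c$ has an average | Exact asymptotics (Eq. 4) and the limit law of $Y_t/t$. |
| $c^+<1$ | Explicit decay law with polynomial error (Eq. 6). |
| $c^-=c^+>1$ | Leading correction to the steady state, with polynomial error (Eq. 8). |

Several limitations remain. The proofs use the recovery rate $c(t)/(T+t_0)$, and do not cover the alternative in Eq. 52 of SM, where $c$ is frozen at the moment of inactivation. Theorems 1(b) and 2 give no rate of convergence, and the exponent $\delta$ in Theorem 3 is not optimized. For random input with $\bar c=1$ we prove Eq. 4, but not the logarithmic form in Eq. 10. Finally, the voltage is prescribed, so feedback from the channel onto the membrane is not treated.

## METHODS

We first prove a ratio limit theorem that holds for all inputs. We then derive an identity for the Stieltjes transform of $Y_t$. Together these give Theorems 1–3, while Theorem 4 follows from a decomposition at the first recovery.

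We write $\mathbb P_{s,y}$ and $\mathbb E_{s,y}$ for a channel with $Y_s=y\in\{0\}\cup[1,\infty)$, and omit $y$ when it is zero. The transition kernel is $\Pi_{s,t}(y,\cdot)$. The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means that both $f\lesssim g$ and $g\lesssim f$. Unless stated otherwise, implied constants depend only on $\Lambda$.

### A MONOTONE CONSTRUCTION

Take two independent Poisson processes. The *attempts* $u\in\mathbb R$ have intensity $\gamma(u)\,du$. The *releases* $(z,x)\in\mathbb R\times[1,\infty)$ have intensity $c(z)x^{-2}\,dz\,dx$. An attempt sends $Y=0$ to $Y=1$ and has no effect otherwise. A release $(z,x)$ sets $Y_z=0$ if $Y_{z-}\le x$. Since $\int_y^\infty x^{-2}dx=1/y$, this constructs the channel.

Attempts, releases and the drift all preserve the order of two channels, and deleting releases can only increase $Y$. Hence $\mathbb P_{s,y}(Y_t=0)$ is non-increasing in $y$, and $p(t|v)$ is non-decreasing in $v$.

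Decomposing at the last inactivation gives, for $v\le s\le t$,

$$\mathbb P_v(Y_t\le1+t-s)=p(t|v)+\int_s^t\gamma(u)p(u|v)S(t|u)\,du.\tag{12}$$

For $s=v$ the left side equals one.

### THE PROFILE OF A GENERAL INPUT

#### Dependence on the initial state

**Lemma 1.** *Let $\epsilon_0=1/(2\Lambda e^\Lambda)$ and $\ell=t-s\ge1$. Then*

$$\Pi_{s,t}(y,\cdot)\ge\frac{\epsilon_0}{\ell+y}\int_s^t\Pi_{z,t}(0,\cdot)\,dz,\tag{13}$$

$$\mathbb P_{s,y}(Y_t=0)\asymp\frac{\ell}{\ell+y}\,p(t|s),\tag{14}$$

$$p(t|s)\gtrsim\ell^{\epsilon_0-1}.\tag{15}$$

*Proof.* On $[s,t]$ we have $Y\le b:=y+1+\ell\le2(\ell+y)$. The channel is therefore available just after the first release with $x\ge b$. The time of this release has density at least $e^{-\Lambda}/(\Lambda b)$ on $[s,t]$. The strong Markov property gives Eq. 13.

Put $I(\ell)=\int_{t-\ell}^tp(t|z)\,dz$. Monotonicity gives $I(\ell)\ge\ell p(t|s)$, and Eq. 13 with $y=0$ gives $p(t|s)\ge\epsilon_0I(\ell)/\ell$. The lower bound in Eq. 14 now follows from Eq. 13. For $y\ge1$ the first recovery time has density at most $\Lambda/y$, so

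$$\mathbb P_{s,y}(Y_t=0)\le\min\{p(t|s),\ \Lambda I(\ell)/y\}\lesssim p(t|s)\min(1,\ell/y).$$

This is the upper bound, the case $y=0$ being trivial.

Finally, $I'(\ell)=p(t|t-\ell)\ge\epsilon_0I(\ell)/\ell$ and $I(1)\ge e^{-\Lambda}$. Hence $I(\ell)\ge e^{-\Lambda}\ell^{\epsilon_0}$, which gives Eq. 15. ∎

#### A ratio limit theorem

**Lemma 2.** *Let $L\ge1$, and let $X\ge0$ be a bounded function of the path on $[t-L,t]$. Suppose that $\mathbb E_{t-L,y}X\asymp AL/(L+y)$ for some $A>0$ and all $y$. For $s\le t-L$ put*

$$\rho(s,y)=\frac{\mathbb E_{s,y}X}{\mathbb P_{s,y}(Y_t=0)}.$$

*Then $\rho(s,y)\asymp A/p(t|t-L)$. Moreover there are $\eta=\eta(\Lambda)>0$ and $\rho_\infty>0$ such that, uniformly in $y$,*

$$\rho(s,y)=\rho_\infty\exp O\big((L/(t-s))^\eta\big).$$

*Proof.* Write $h(s,y)=\mathbb P_{s,y}(Y_t=0)$. For $s<s'\le t-L$,

$$\rho(s,y)=\int Q(y,dy')\rho(s',y'),\qquad Q(y,dy')=\frac{\Pi_{s,s'}(y,dy')\,h(s',y')}{h(s,y)},$$

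and $Q$ is a probability kernel. The intervals $[\inf_y\rho(s,y),\sup_y\rho(s,y)]$ are therefore nested as $s$ decreases. The first claim holds at $s=t-L$ by Eq. 14, and hence at all earlier $s$.

Now take $s=t-2\ell$ and $s'=t-\ell$, with $\ell\ge L$. By Eq. 14, $(\ell+y)h(s,y)\lesssim\ell p(t|s)$. So Eq. 13 gives

$$Q(y,dy')\gtrsim\frac1{\ell p(t|s)}\int_s^{s'}\Pi_{z,s'}(0,dy')\,h(s',y')\,dz.$$

The measure on the right does not depend on $y$. Its mass is $\int_s^{s'}p(t|z)\,dz/(\ell p(t|s))\ge1$. Each doubling of $t-s$ thus multiplies the length of the nested interval by at most a fixed number smaller than one. Let $\rho_\infty$ be the common point of the intervals. Since all values of $\rho$ are comparable, the stated bound follows. ∎

We use three choices of $X$.

First, let $u\in[t-L,t]$ and $X=\mathbf 1\{Y_u=0\}$. By Eq. 14 the lemma applies with $2L$ in place of $L$ and $A=p(u|t-2L)$. It follows that

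$$w(t):=\lim_{v\to-\infty}\frac{p(t|v)}{p(0|v)}$$

exists locally uniformly and is positive. It also follows that, for $L\ge1$, $u\in[t-L,t]$ and $v\le t-2L$,

$$\frac{p(u|v)}{p(t|v)}=\frac{w(u)}{w(t)}\exp O\big((L/(t-v))^\eta\big).\tag{16}$$

Inserting this in Eq. 12 gives, for the same $L$ and $v$,

$$\frac{\mathbb P_v(Y_t\le1+L)}{p(t|v)}=\frac{M(t|t-L)}{w(t)}\exp O\big((L/(t-v))^\eta\big).\tag{17}$$

Second, let $X=\mathbf 1\{Y_t\le1+L\}$. The hypothesis holds with $A=1$. The lower bound follows from Eq. 13. For the upper bound, a channel with $y>1$ must recover for $X$ to be non-zero, which has probability at most $\min(1,\Lambda L/y)$, and the case $y\le1$ is trivial. Hence

$$\frac{\mathbb P_v(Y_t\le1+L)}{p(t|v)}\asymp\frac1{p(t|t-L)}\qquad(v\le t-L).\tag{18}$$

The upper bound also holds for $t-L<v\le t$, by monotonicity. Summing it over dyadic ranges of $Y_t$ and using Eq. 15, we get

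$$\mathbb E_v\big[Y_t^{-1};\,Y_t>1+A\big]\lesssim A^{-\epsilon_0}\,p(t|v)\qquad(A\ge1,\ v\le t).\tag{19}$$

Third, let $X=L/(L+Y_t)$. Under $\mathbb P_{t-L,y}$,

$$\tfrac13\mathbf 1\{Y_t\le1+L\}\le X\le\mathbf 1\{Y_t\le1+L\}+\frac L{L+y},$$

so again $A=1$. Define, for any $L>0$,

$$r_L(t|v)=\frac{p(t|v)}{\mathbb E_v[L/(L+Y_t)]}\le1.$$

For $L\ge1$ and $v\le t-L$, the lemma gives

$$r_L(t|v)\asymp p(t|t-L),\qquad r_L(t|v)=r_L(t)\exp O\big((L/(t-v))^\eta\big).\tag{20}$$

By Eqs 12, 16 and 19, the limit $r_L(t)$ is the quantity in Eq. 7.

#### Proof of Theorem 1(a)

Divide Eq. 2 by $p(0|v)$, integrate over a bounded time interval, and let $v\to-\infty$. The part of the integral in Eq. 2 with $t-u>A$ equals $c(t)\mathbb E_v[Y_t^{-1};Y_t>1+A]$. After the division it is uniformly small for large $A$, by Eq. 19. The rest converges locally uniformly. Thus $w$ is a profile.

Let $\tilde w$ be any profile, and fix $s$. On $[s,\infty)$ it solves Eq. 2 with $v=s$ and with the additional source

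$$f(t)=\int_{-\infty}^s\gamma(u)\tilde w(u)\psi(t|u)\,du.$$

This source is locally integrable, since $0\le f\le\tilde w'+\gamma\tilde w$. The kernel in Eq. 2 is bounded, so the solution with a given initial value is unique by Gronwall's inequality. Therefore

$$\tilde w(t)=\tilde w(s)p(t|s)+\int_s^tf(z)p(t|z)\,dz=\int\nu_s(dy)\,\mathbb P_{s,y}(Y_t=0).$$

Here $\nu_s$ has an atom $\tilde w(s)$ at zero and density $\gamma(u)\tilde w(u)S(s|u)$ at $y=1+s-u$. For fixed $t'\le t$ and sufficiently negative $s$, the ratio $\tilde w(t')/\tilde w(t)$ is thus a weighted mean of $\rho(s,\cdot)$ for $X=\mathbf 1\{Y_{t'}=0\}$. Letting $s\to-\infty$ shows that it equals $w(t')/w(t)$.

The two-sided bound follows by comparing Eqs 17 and 18 with $L=t$ and $v=-t$. ∎

### INPUTS WITH A TIME AVERAGE

#### An identity for the Stieltjes transform

**Lemma 3.** *Let $v\le t<\zeta$, and put*

$$d(s)=\zeta-s,\qquad\kappa(s)=\frac{1-c(s)}{d(s)}-\frac{\gamma(s)}{d(s)+1}.$$

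*Then $|\kappa|\le2\Lambda/d$, and for every input*

$$\mathbb E_v\frac1{\zeta-t+Y_t}=\frac1{\zeta-v}\exp\left(\int_v^t\frac{c(s)}{d(s)}\,ds+\int_v^t\kappa(s)\,r_{d(s)}(s|v)\,ds\right).\tag{21}$$

*Proof.* Apply the generator of $(s,Y_s)$ to $1/(d(s)+y)$. For $y\ge1$ the drift leaves $d+y$ unchanged, and recovery contributes

$$\frac cy\left(\frac1d-\frac1{d+y}\right)=\frac cd\cdot\frac1{d+y}.$$

For $y=0$ the result is

$$\frac1{d^2}-\frac{\gamma}{d(d+1)}=\left(\frac cd+\kappa\right)\frac1d.$$

So $H(s)=\mathbb E_v[1/(d(s)+Y_s)]$ is absolutely continuous, and

$$H'=\frac cdH+\frac{\kappa\,p(s|v)}d=\left(\frac cd+\kappa\,r_d(s|v)\right)H.$$

Integrate from $H(v)=1/(\zeta-v)$. ∎

#### Decay of the availability

**Lemma 4.** *If the input has average $\bar c<1$, then $p(bt|at)\to0$ as $t\to\infty$, for all fixed real $a<b$.*

*Proof.* Fix $\bar c<\theta_1<\theta<1$. We first show that there is $\delta>0$, depending on $\Lambda,\theta_1,\theta$, such that

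$$\mathbb P_{s-\ell}(Y_s\ge\delta\ell)\ge\delta\qquad\text{whenever }\ell\ge1\text{ and }\int_{s-\ell}^sc\le\theta_1\ell.\tag{22}$$

Let $G$ be the set of $u\in[s-\ell,s]$ such that $\int_u^z(c-\theta)\le0$ for all $z\in[u,s]$. By the rising sun lemma, its complement in $(s-\ell,s)$ is a disjoint union of intervals, on each of which $c$ has mean at least $\theta$. The complement therefore has measure at most $\theta_1\ell/\theta$. With $2\delta_0=1-\theta_1/\theta$, the set $G'=G\cap[s-\ell,s-\delta_0\ell]$ has measure at least $\delta_0\ell$.

For $u\le u'$ in $G'$, integration by parts against the decreasing weight $1/(1+z-u)$ gives

$$J(u,u'):=\exp\left(\int_{u'}^s\frac{c(z)\,dz}{1+z-u}\right)\le\left(\frac{1+\ell}{1+u'-u}\right)^\theta.$$

Say that $u$ *survives* if no release $(z,x)$ with $u<z\le s$ has $x\ge1+z-u$. This has probability $S(s|u)=1/J(u,u)$. Two points $u<u'$ both survive with probability

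$$S(u'|u)S(s|u')=S(s|u)S(s|u')J(u,u').$$

Let $N$ be the sum of $1/S(s|u)$ over the surviving attempts $u\in G'$. The moment formulas for a Poisson process give $\mathbb EN=\int_{G'}\gamma\ge\delta_0\ell/\Lambda$ and

$$\mathbb EN^2\le\Lambda\int_{G'}J(u,u)\,du+2\Lambda^2\iint_{u<u'\text{ in }G'}J(u,u')\,du\,du'\lesssim\frac{\ell^2}{1-\theta}.$$

By the Cauchy–Schwarz inequality, $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$ is bounded below. Just after an attempt $u$ we have $Y_u\ge1$, so if $u$ survives then $Y_s\ge1+s-u$. Thus $N>0$ implies $Y_s\ge\delta_0\ell$, which proves Eq. 22.

By Eq. 14 we can choose $B\ge1$ such that $\mathbb P_{s-L,y}(Y_s=0)\le\frac12p(s|s-L)$ whenever $L\ge1$ and $y\ge\delta BL$. For all other $y$ this probability is at most $p(s|s-L)$. If $c$ has mean at most $\theta_1$ on $[s-(B+1)L,s-L]$, then Eq. 22 and the Markov property at $s-L$ give

$$p\big(s\,|\,s-(B+1)L\big)\le(1-\delta/2)\,p(s|s-L).$$

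Take $s=bt$ and $L=(b-a)t/(B+1)^j$ for $j=1,\dots,k$. For fixed $k$, the mean of $c$ on each of the $k$ intervals tends to $\bar c$. Hence $\limsup_tp(bt|at)\le(1-\delta/2)^k$, and $k$ is arbitrary. ∎

#### Proof of Theorem 2 and Eq. 11

Fix $k\ge0$, and put $v=-kt$, $\ell=t-v$ and $\alpha=\min(\bar c,1)$. We prove that, as $t\to\infty$,

$$\text{under }\mathbb P_v,\quad Y_t/\ell\to Z_\alpha\ \text{ in distribution}.\tag{23}$$

Since $Y_t\le1+\ell$, convergence of moments follows.

Suppose that $\bar c<1$. Fix $x>0$ and take $\zeta=t+x\ell$ in Lemma 3. For $\ell\ge1$ we have $d/(d+Y_s)\ge x/(x+2)$, so $r_{d(s)}(s|v)\le(1+2/x)p(s|v)$. The second integral in Eq. 21 is therefore bounded in absolute value by $C_x\ell^{-1}\int_v^tp(s|v)\,ds$. This tends to zero by Lemma 4 and bounded convergence. Integration by parts shows that the first integral tends to $\bar c\log((1+x)/x)$. Thus

$$\mathbb E_v\frac1{x+Y_t/\ell}\to x^{-\bar c}(1+x)^{\bar c-1}=\mathbb E\frac1{x+Z_{\bar c}}.$$

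The last equality is the binomial series for $x>1$, and extends analytically to $x>0$. The variables are uniformly bounded and the Stieltjes transform determines their law, so Eq. 23 follows.

Suppose that $\bar c\ge1$. Keep each release independently with probability $\lambda<1/\bar c$. This replaces $c$ by $\lambda c$ and can only increase $Y$. By the previous case, $\limsup\mathbb E_vY_t/\ell\le1-\lambda\bar c$. Letting $\lambda\uparrow1/\bar c$ proves Eq. 23.

Applying the generator to the function $y$ gives

$$\mathbb E_0Y_t=\int_0^t\big[(1-c)(1-p)+\gamma p\big]=\int_0^t(1-c)+\int_0^t(\gamma+c-1)\,p.$$

If the input has an average, the left side is $(1-\alpha)t+o(t)$, which yields Eq. 11. For the converse, a limit $Z$ with no atom at zero forces $p(t)\to0$. Dividing the same identity by $t$ then gives $t^{-1}\int_0^tc\to1-\mathbb EZ$. ∎

For $t\ge1$, the probability $1-p(t)$ is bounded below, since $(t-1,t)$ may contain an attempt and no release. Also $p(t)\to0$ when $\bar c<1$. The limits in Theorem 2 are therefore unchanged if we condition on the channel being inactivated, as is done for recovery timescales.

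#### Proof of Theorem 1(b)

Let $F(x)=\mathbb P(Z_\alpha\le x)$. For every $\alpha\in(0,1]$, $F$ is continuous and positive on $(0,\infty)$, and

$$F(x)\sim\frac{x^{1-\alpha}}{\Gamma(\alpha)\Gamma(2-\alpha)}\qquad(x\downarrow0).$$

Fix $0<x\le1/2$ and $k\ge1$. Apply Eq. 17 with $v=-kt$, once with $L=xt$ and once with $L=t$, and divide. By Eq. 23, as $t\to\infty$,

$$\frac{M(t|t-xt)}{M(t)}=\left(\frac{F(x/(k+1))}{F(1/(k+1))}+o(1)\right)\exp O(k^{-\eta}).$$

Since $k$ is arbitrary, the left side tends to $x^{1-\alpha}$. Next apply Eq. 17 with $v=0$ and $L=xt$:

$$\frac{p(t)M(t)}{w(t)}=\mathbb P_0(Y_t\le1+xt)\,\frac{M(t)}{M(t|t-xt)}\,e^{O(x^\eta)}=\big(F(x)x^{\alpha-1}+o(1)\big)\,e^{O(x^\eta)}.$$

Let $t\to\infty$ and then $x\downarrow0$. ∎

### INPUTS WITH CONTROLLED WINDOW AVERAGES

From here on, constants may also depend on the input and on the auxiliary exponents.

For every $\epsilon>0$, $n\ge1$ and $-n\le u\le z\le n$,

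$$\begin{aligned}S(z|u)&\gtrsim n^{-\epsilon}(1+z-u)^{-\theta}&&\text{if }\theta>c^+,\\ S(z|u)&\lesssim n^{\epsilon}(1+z-u)^{-\theta}&&\text{if }\theta<c^-.\end{aligned}\tag{24}$$

To see the first bound, fix $\beta\in(0,1)$. For large $n$ we have $\int_u^x(c-\theta)\le\Lambda\min(x-u,n^\beta)$ for all $x\in[u,z]$. Integration by parts gives

$$\int_u^z\frac{c(x)-\theta}{1+x-u}\,dx\le\Lambda\log(1+n^\beta).$$

Take $\beta\le\epsilon/\Lambda$, and absorb bounded $n$ into the constant. The second bound is proved in the same way with $\theta-c$.

#### Proof of Theorem 3

Fix $\theta\in(c^+,1)$ and $\epsilon=(1-\theta)/4$. The right side of Eq. 12 is at most one, so Eq. 24 implies

$$\int_z^{z+L}p(s|z)\,ds\lesssim n^\epsilon L^\theta\qquad\big(L\ge1,\ [z,z+L]\subset[-n,n]\big).\tag{25}$$

Let $v\le0\le t$ and $n=t-v\ge4$. Lemma 3 with $\zeta=t+1$ reads

$$p(t|v)=\frac{r_1(t|v)}{1+n}\exp\left(\int_v^t\frac{c(s)}{d(s)}\,ds+\int_v^t\kappa(s)\,r_{d(s)}(s|v)\,ds\right).$$

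By Eq. 20, $r_1(t|v)=r_1(t)(1+O(n^{-\eta}))$. We compare the last integral with $\int_{-\infty}^t\kappa(s)r_{d(s)}(s)\,ds$ in three steps.

1. Where $d(s)\le\sqrt n$, we have $s-v\ge n/2\ge d(s)$. Equation 20 and $r\le1$ give $|r_d(s|v)-r_d(s)|\lesssim(d/n)^\eta$. The two integrals over this range differ by $O(n^{-\eta/2})$.

2. Consider a block $L<d(s)\le2L$ with $L=2^j\sqrt n$, $j\ge0$, and put $z=\zeta-2L$. On this block $s-d(s)\le z\le s$, so $p(s|s-d(s))\le p(s|z)$. Also $[z,z+L]\subset[-3L^2,3L^2]$. Equation 25 gives
$$\int_{L<d(s)\le2L}\frac{p(s|s-d(s))}{d(s)}\,ds\lesssim L^{2\epsilon+\theta-1}=L^{-(1-\theta)/2}.$$
The sum over $j$ is $O(n^{-(1-\theta)/4})$. By Eq. 20, this bounds the integral of $|\kappa|r_d(s)$ over $d>\sqrt n$, so Eq. 7 converges absolutely. It also bounds the integral of $|\kappa|r_d(s|v)$ over $\sqrt n<d(s)\le s-v$.

3. In the remaining part of $[v,t]$ we have $d(s)>s-v$. There $d(s)>n/2$ and $Y_s\le2d(s)$, so $r_d(s|v)\le3p(s|v)$. By Eq. 25 this range contributes $O(n^{\epsilon+\theta-1})$.

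With $\delta=\min(\eta/2,(1-\theta)/4)$, we obtain, uniformly in $v\le0\le t$,

$$p(t|v)=\frac{a(t)}{t-v}\exp\left(\int_v^t\frac{c(s)\,ds}{1+t-s}\right)\left(1+O\big((t-v)^{-\delta}\big)\right).\tag{26}$$

The case $v=0$ is Eq. 6.

If $c\le\theta$ everywhere, Eq. 25 holds with $\epsilon=0$ and a constant depending only on $\Lambda$. Step 2 with $L=2^j$ then bounds the exponent in Eq. 7 in terms of $\Lambda$ and $\theta$. Finally $r_1(t)\asymp p(t|t-1)\asymp1$. ∎

#### Proof of Theorem 4

By Eq. 24, $S(z|u)=n^{o(1)}(1+z-u)^{-\bar c}$ uniformly for $-n\le u\le z\le n$. In particular, for every small $\epsilon>0$,

$$\int_{-\infty}^{s-A}S(s|u)\,du\lesssim(|s|+A)^\epsilon A^{1-\bar c}\qquad(A\ge1).\tag{27}$$

By dominated convergence in Eq. 12, the law of $Y_s$ under $\mathbb P_v$ converges in total variation as $v\to-\infty$. The limit $\pi_s$ is a probability measure, with an atom $p_*(s)$ at zero and density $\gamma(u)p_*(u)S(s|u)$ at $1+s-u$. It satisfies $\pi_s\Pi_{s,t}=\pi_t$.

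Fix $\beta>0$. For large $n$ and $|s|\le n$, Eq. 27 gives $\pi_{s-1}([0,1+n^\beta])\ge1/2$. Equation 14 with $\ell=1$ then gives $p_*(s)\gtrsim n^{-\beta}$. So $p_*>0$, and $p_*=n^{o(1)}$ uniformly on $[-n,n]$. It follows that $R(t)=t^{1-\bar c+o(1)}$. The upper bound is Eq. 27, and the lower bound comes from $u\in[-t,0]$.

A channel started from $\pi_0$ stays inactivated throughout $[0,t]$ with probability $R(t)$. The first time at which it is available has an atom $p_*(0)$ at zero and, for $z>0$, the density

$$f(z)=\int_{-\infty}^0\gamma(u)p_*(u)\psi(z|u)\,du\le\frac{\Lambda R(z)}{1+z}.$$

Conditioning on this time, and using $p_*(0)+\int_0^tf=1-R(t)$, gives

$$p_*(t)=(1-R(t))\,p(t)+\Delta(t),\qquad\Delta(t)=\int_0^tf(z)\big[p(t|z)-p(t|0)\big]\,dz.\tag{28}$$

In the monotone construction, channels started at times $0$ and $z$ coincide from the first time after $z$ at which the former is available. Hence

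$$0\le p(t|z)-p(t|0)\le\Lambda\int_0^zS(t|u)\,du.$$

For $z\le t/2$ this is at most $z\,t^{-\bar c+o(1)}$, while $f(z)\le t^{o(1)}(1+z)^{-\bar c}$. For $z>t/2$ it is at most $t^{o(1)}(1+t-z)^{1-\bar c}$, while $f(z)\le t^{-\bar c+o(1)}$. Therefore

$$0\le\Delta(t)\le t^{-\bar c+o(1)}\int_0^t(1+x)^{1-\bar c}\,dx=p_*(t)R(t)\,t^{-\min(1,\bar c-1)+o(1)}.$$

By Eq. 28, $p-p_*=(p_*R-\Delta)/(1-R)$, which proves Eq. 8. ∎

### PERIODIC AND RANDOM INPUTS

We now prove the Corollary. Put $D(x)=\int_0^x(c-\bar c)$. Whenever the integral in Eq. 9 converges,

$$S(t|u)=K(u)(1+t-u)^{-\bar c}\exp\left(\int_t^\infty\frac{c(z)-\bar c}{1+z-u}\,dz\right).\tag{29}$$

#### The periodic case

Let $T_p$ be the period. Then $p(0|v-T_p)=p(T_p|v)$, so $p(0|v-T_p)/p(0|v)\to w(T_p)/w(0)$ as $v\to-\infty$. This limit must be one, because $|v|^{-1}\lesssim p(0|v)\le1$ by Eq. 15. By uniqueness of the profile, $w$ is periodic. The function $p_*$ is periodic by its definition.

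Since $D$ is bounded, $c^\pm=\bar c$, the function $K$ is bounded and periodic, and the last factor in Eq. 29 is $1+O(1/(1+t-u))$. Averaging a periodic function against a monotone weight gives

$$M(t)=\langle\gamma wK\rangle\int_0^t(1+x)^{-\bar c}\,dx+O(1).$$

For $\bar c>1$ it also gives $R(t)\sim\langle\gamma p_*K\rangle t^{1-\bar c}/(\bar c-1)$. Equation 10 follows from Theorems 1 and 4 and the identity $\Gamma(\alpha)\Gamma(1-\alpha)=\pi/\sin\pi\alpha$.

#### The regular random case

By Markov's inequality, $|\int_I(c-\bar c)|>|I|^{2/3}$ has probability $O(|I|^{-k/6})$ for every $k$. Take a union bound over the intervals in $[-n,n]$ with integer endpoints and length at least $n^\beta/2$. The Borel–Cantelli lemma and the boundedness of $c$ show that, almost surely, $c^\pm=\bar c$ and $D(x)=O(|x|^{2/3})$. Integration by parts then shows that Eq. 9 converges, and that the last factor in Eq. 29 is $1+O(t^{-1/3})$ uniformly in $u\le2t/3$.

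Suppose that $\bar c<1$, and put

$$b(t)=a(t)\exp\left(\int_{-\infty}^t\frac{c(s)-\bar c}{1+t-s}\,ds\right).$$

This is a positive stationary ergodic process. Equation 26 gives $p(t)\sim b(t)t^{\bar c-1}$. After a time shift it also gives $b(t)=\lim_{v\to-\infty}|v|^{1-\bar c}p(t|v)$ for every $t$, so $b$ is a profile.

To find its normalization, consider $\int_{t/3}^{2t/3}\gamma(u)p(u)S(t|u)\,du$, and let $J_0=\int_{1/3}^{2/3}x^{\bar c-1}(1-x)^{-\bar c}dx$. By Eq. 12 and Theorem 2, the integral tends to $J_0\sin(\pi\bar c)/\pi$. By Eq. 29 and the ergodic theorem, it tends to $J_0\langle\gamma bK\rangle$. Truncation shows that this second limit would hold even if the mean were infinite. Hence $\langle\gamma bK\rangle=\sin(\pi\bar c)/\pi$, which is the first line of Eq. 10 with $w=b$.

Suppose that $\bar c>1$. The variable $U=\sup_{x\ge0}|D(x)|/(1+x)^{2/3}$ has all moments, as is seen by summing its $k$-th power over integer $x$ for $k>6$. Moreover

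$$|\log K(0)|\le\int_0^\infty\frac{\min\{\Lambda(1+x),\,U(1+x)^{2/3}\}}{(1+x)^2}\,dx\le3\Lambda\log(1+U)+3,$$

where we split the integral at $1+x=(1+U)^3$. So $\langle K\rangle<\infty$. Equation 29, the ergodic theorem and integration by parts now give $R(t)\sim\langle\gamma p_*K\rangle t^{1-\bar c}/(\bar c-1)$. Theorem 4 completes the proof. ∎
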